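# Rigidity of Valid Attacks on Partitioned Quantum Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Wire cutting lets a quantum classifier run on several small processors, but it exposes freshly prepared states to an adversary. Perturbing all of these states by one unitary implants an adversarial gate. Perturbing them by different unitaries can produce something that is no longer a quantum circuit. We determine what lies in between for the optimal cut of $m$ parallel wires. If the reconstructed probabilities are nonnegative and every perturbation operator is at distance less than $1-2^{1-m}$ from the identity, the attack is exactly a gate. At arbitrary strength, a valid attack that is not a gate leaves a quantum capacity of at most $m/2+o(1)$, and $m/2$ is attained. The rigidity is stable: the mean distance from a gate is bounded linearly by the largest negative probability, with a constant independent of $m$. The Pauli cut has no such rigidity when its states are perturbed individually.

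## 1 Introduction

Quantum classifiers often need more qubits than one device provides. Wire cutting addresses this by replacing a group of wires with a signed combination of measurements and state preparations (Peng et al., 2020). The fragments run separately, and their outputs are combined classically.

Kananian and Jacobsen (2025a) studied an adversary who applies a unitary to each prepared state. They showed that different unitaries can destroy complete positivity, and they assumed that the adversary wants the reconstructed circuit to stay valid. One way to achieve this is to use the same unitary everywhere, which inserts a gate at the cut. Their bounds and experiments concern such gates.

This paper asks the converse question: *must a valid attack be a gate?* The adversary has exponentially many unitaries to choose, and there are nonunitary channels arbitrarily close to the identity. One might therefore expect many other valid attacks.

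Section 4 shows that this expectation is correct for a single wire and for the Pauli cut. Section 5 shows that it fails for the optimal parallel cut of Harada et al. (2023) as soon as two wires are cut. A valid attack on that cut either is a gate or almost completely erases one basis of prepared states. We derive the resulting gap in quantum capacity and prove a stable version with no dimensional loss. Section 6 constructs attacks showing that the thresholds are asymptotically sharp.

## 2 Related Work

### 2.1 Attacks on Distributed Quantum Classifiers

Our attack model is that of Kananian and Jacobsen (2025a); see also their survey (2025b). Sadhu and Jose (2026) translate attacks on shared entanglement into noise on nonlocal gates. Setting-dependent errors have also been studied for classical shadows (Brieger et al., 2025). These works analyze the effect of a given perturbation. We know of no earlier classification of the perturbations that keep a wire cut valid.

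### 2.2 Wire Cutting and Mutually Unbiased Bases

Classical communication lowers the cost of cutting parallel wires (Lowe et al., 2023; Brenner et al., 2023). Harada et al. (2023) use mutually unbiased bases to minimize both the sampling overhead and the number of channels. Positive maps built from such bases appear in entanglement detection (Chruściński et al., 2018). Summing purities over a complete set of bases is a known way to bound the number of product bases (Wieśniak et al., 2011; Cariello, 2020). We borrow that idea in Theorem 5.2(c), and our extremal example uses the known configuration with the most product bases.

### 2.3 Stability of Wigner's Theorem

The exact result ends with an application of a linear form of Wigner's theorem (Grabowski et al., 2009). Robust versions usually assume that transition probabilities are nearly preserved (Cuesta and Wolf, 2018; Navascués et al., 2023). Under that assumption, Cuesta and Wolf show that no uniform approximation bound is independent of the dimension. Theorem 5.3 instead assumes approximate positivity, and it obtains a mean-square bound that is linear and dimension-free.

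## 3 Preliminaries

### 3.1 Quantum Channels and Notation

Let $D=2^m$. We write $\phi=|\phi\rangle\langle\phi|$ for a pure state and $A_\pm$ for the positive and negative parts of a Hermitian matrix. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{op}$. For a map $\mathcal C$ that preserves Hermiticity and trace, put

$$\omega=\mathcal C(I/D),\qquad J=\frac1D\sum_{a,b}|a\rangle\langle b|\otimes\mathcal C(|a\rangle\langle b|).$$

The entanglement fidelity is $F_e(\mathcal C)=\langle\Omega|J|\Omega\rangle$, where $|\Omega\rangle=D^{-1/2}\sum_a|aa\rangle$. Its maximum over measure-and-prepare channels is $1/D$. The quantum capacity $Q$ of a channel equals its regularized maximal coherent information (Devetak, 2005).

For Haar-random $\phi$, the moment $\mathbb E\,\phi^{\otimes k}$ is the sum of the $k!$ permutation operators divided by $D(D+1)\cdots(D+k-1)$. In particular,

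$$\mathbb E\,\mathcal C(\phi)^2=\frac D{D+1}\left(\omega^2+\operatorname{Tr}_1J^2\right).\tag{1}$$

### 3.2 Wire Cutting

Let $\{\psi_{ij}\}_{j=1}^D$, for $i=0,\dots,D$, be mutually unbiased bases, so $\operatorname{Tr}(\psi_{ij}\psi_{kl})=1/D$ whenever $i\ne k$. The *optimal cut* of Harada et al. (2023) is

$$\rho=\sum_{i\ge1,\,j}\operatorname{Tr}(\psi_{ij}\rho)\,\psi_{ij}-(D-1)\sum_j\operatorname{Tr}(\psi_{0j}\rho)\,\rho_j,\qquad\rho_j=\frac{I-\psi_{0j}}{D-1}.$$

The states $\psi_{ij}$ span the Hermitian matrices and form a 2-design (Klappenecker and Rötteler, 2005). Their uniform average thus equals the Haar average on polynomials of degree at most two in the density matrix. We write $\mathbb E$ for both averages.

The *Pauli cut* is $\rho=D^{-1}\sum_P\operatorname{Tr}(P\rho)P$, with each Pauli string $P$ prepared through a product eigenbasis.

### 3.3 Attack Model

The adversary applies a fixed unitary $\tilde U_{ij}$ to $\psi_{ij}$ for $i\ge1$, and a fixed unitary $\tilde U_{0j}$ to $\rho_j$. Put $\tilde\psi_{ij}=\tilde U_{ij}\psi_{ij}\tilde U_{ij}^\dagger$ for all $i\ge0$. The attacked optimal cut is then

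$$\mathcal C(\rho)=\sum_{i=0}^D\sum_{j=1}^D\operatorname{Tr}(\psi_{ij}\rho)\,\tilde\psi_{ij}-\operatorname{Tr}(\rho)I.\tag{2}$$

An attack is therefore an arbitrary list of pure states $\tilde\psi_{ij}$. It is *valid* if $\mathcal C$ is completely positive. It is a *symmetry* if $\tilde\psi_{ij}=W\psi_{ij}W^\dagger$ for one unitary or antiunitary $W$, and a *gate* if $W$ is unitary. For a symmetry, $\mathcal C(\rho)=W\rho W^\dagger$ on states. Since transposition is not completely positive, a valid symmetry is a gate.

We use four quantities.

- The *strength* is $\epsilon=\max_{i,j}\frac12\|\tilde\psi_{ij}-\psi_{ij}\|_1$. It is at most $\max_{i,j}\|I-\tilde U_{ij}\|_{op}$.
- The *readout probability* is $p=\min_i\max_{\{e_j\}}\frac1D\sum_j|\langle e_j|\tilde\psi_{ij}\rangle|^2$, with the maximum over orthonormal bases. Blind guessing gives $p\ge1/D$, and also $p\ge1-\epsilon^2$.
- The *negativity* is $\nu=\max_\rho\operatorname{Tr}\mathcal C(\rho)_-$, with the maximum over states. The lowest probability that can be reconstructed when one fragment sends a state and another measures it is $-\nu$. Thus $\nu=0$ exactly when $\mathcal C$ is positive.
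- The *distance from $W$* is $\Delta(W)=\big(\mathbb E[1-\operatorname{Tr}(\tilde\psi_{ij}W\psi_{ij}W^\dagger)]\big)^{1/2}$, a root-mean-square trace distance.

## 4 Wire Cutting and Valid Attacks

On one wire there are arbitrarily weak valid attacks that are not gates. Leave the Bloch vectors $\pm e_z$ alone and tilt the others:

$$\pm e_x\mapsto\pm\cos\theta\,e_x+\sin\theta\,e_z,\qquad\pm e_y\mapsto\pm\cos\theta\,e_y-\sin\theta\,e_z.$$

For either cut, this gives the dephasing channel $(x,y,z)\mapsto(x\cos\theta,y\cos\theta,z)$. In the Pauli cut of $m$ wires, the same tilt dephases any chosen wire. The valid attacks on that cut can be described completely. The proof is in Appendix D.

**Proposition 4.1.** *Consider the Pauli cut.*

*(a) If the perturbation depends only on the string $P$ and the attacked map is positive, then this map is a unitary or antiunitary conjugation.*

*(b) If every eigenstate may be perturbed separately, a channel $\mathcal N$ can be implanted if and only if, for every $P\ne I$, the matrix $\mathcal N(P)$ has at most $D/2$ positive and at most $D/2$ negative eigenvalues.*

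Part (b) includes every qubit channel and every channel near the identity.

The optimal cut has much less freedom. Define

$$S_i=\frac1D\sum_j\tilde\psi_{ij},\qquad Z_i=\omega-S_i.$$

Each $Z_i$ is traceless. Substituting $I/D$ and $\psi_{ij}$ into (2) gives

$$\sum_iS_i=I+\omega,\qquad\mathcal C(\psi_{ij})=\tilde\psi_{ij}+Z_i,\qquad\sum_iZ_i=D\omega-I.\tag{3}$$

Call basis $i$ *intact* if $Z_i=0$ and *collapsed* otherwise. If $\mathcal C$ is positive, each of the $D$ pure states of a collapsed basis must cancel the negative part of the same matrix $Z_i$. This forces all of them to have fidelity above $1/2$ with a single state. The results below build on this observation.

## 5 Rigidity of the Optimal Cut

The first theorem needs only positivity. It is proved in Appendix A. Put

$$\gamma=\big(1+\sqrt{8/D}\big)^2=1+O(2^{-m/2}).$$

**Theorem 5.1.** *If the attacked map (2) is positive, then either the attack is a symmetry or $p\le\gamma/D$. If moreover $\epsilon<1-2/D$, the attack is a gate.*

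Hence the adversarial gates of Kananian and Jacobsen account for *all* valid attacks on this cut below strength $1-2^{1-m}$. This range is empty for one wire, reaches $1/2$ for two wires, and approaches the full range exponentially fast.

The next theorem shows that every other valid attack does severe damage. It is proved in Appendix B.

**Theorem 5.2.** *Let $m\ge2$, and let the attack be valid but not a gate. Then:*

*(a) $F_e(\mathcal R\circ\mathcal C)\le\gamma/D$ for every recovery channel $\mathcal R$;*

*(b) $Q(\mathcal C)\le m/2+\log_2\big(1+\sqrt{8/D}\big)$;*

*(c) at most $\sqrt D+1$ of the $D+1$ bases are intact.*

A valid attack therefore either transmits all $m$ qubits reversibly or loses essentially half of them or more. In the second case, no decoder beats the measure-and-prepare fidelity by more than a factor $1+o(1)$.

Exact positivity cannot be verified from finitely many runs, so an adversary might accept slightly negative probabilities. The last theorem bounds what this gains. It is proved in Appendix C.

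**Theorem 5.3.** *There is an absolute constant $C$ such that every attack with $p\ge5/D$ satisfies*

$$\Delta(W)\le C\nu/p$$

*for some unitary or antiunitary $W$.*

*If $m\ge3$ and $\epsilon\le1/20$, there is a unitary $U$ with $\Delta(U)\le100\nu$. For $\phi$ drawn from any 2-design, it satisfies*

$$\mathbb E\max_{0\le\Pi\le I}\left|\operatorname{Tr}\big(\Pi\,\mathcal C(\phi)\big)-\operatorname{Tr}\big(\Pi\,U\phi U^\dagger\big)\right|\le110\nu.\tag{4}$$

In (4), $\phi$ is the state reaching the cut and $\Pi$ represents the rest of the classifier. On average, the attacked confidences are within $110\nu$ of those produced by a single gate, however many wires are cut.

The exponent of $\nu$ is optimal. Indeed, $\sum_{i,j}\operatorname{Tr}(\psi_{ij}\rho)^2\le2$, so (2) and Cauchy–Schwarz give $\nu\le\sqrt{2D(D+1)}\,\Delta(W)$ for every $W$.

## 6 Extremal Attacks

**Constant output.** Set $\tilde\psi_{ij}=\psi_{0i}$ for $i\ge1$. These terms cancel $-\operatorname{Tr}(\rho)I$ in (2). Setting $\tilde\psi_{0j}=\psi_{11}$ gives the constant channel $\rho\mapsto\psi_{11}$, with $p=1/D$ and $\epsilon=\sqrt{1-1/D}$. The least strength of a valid attack that is not a gate is therefore $1-\Theta(1/D)$.

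**Measurement.** Keep the same choice for $i\ge1$ and set $\tilde\psi_{0j}=\psi_{0j}$. Then $\mathcal C$ is complete dephasing and $F_e=1/D$. This matches Theorem 5.2(a) up to the factor $\gamma$.

**Discarding half of the qubits.** Let $m$ be even and $q=\sqrt D$. We use the standard finite-field bases (Wootters and Fields, 1989; Bandyopadhyay et al., 2002). Pauli strings $P_v$ are indexed by $v=(a,b)\in\mathbb F_D^2$, with commutation form $\operatorname{tr}_{\mathbb F_D/\mathbb F_2}(ab'+a'b)$. Each line $\ell$ through the origin gives a basis of states $D^{-1}\sum_{v\in\ell}\pm P_v$.

Choose $\alpha$ with $\alpha+\alpha^q=1$, and let $\Lambda=\mathbb F_q\times\alpha\mathbb F_q$. By transitivity of the trace, the form restricts on $\Lambda$ to the standard nondegenerate form on $\mathbb F_q^2$. Hence the strings indexed by $\Lambda$ span the operators on the first factor of a splitting $\mathbb C^D=\mathbb C^q\otimes\mathbb C^q$. The other strings are orthogonal to these, so $\operatorname{Tr}_2$ annihilates them.

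Exactly $q+1$ lines meet $\Lambda$ in $q$ points, and the other $D-q$ meet it only at zero. A state on $\ell$ has marginal purity $|\ell\cap\Lambda|/q$. Its marginal is therefore pure in the first case and $I/q$ in the second.

Fix an isometry $V:\mathbb C^q\to\mathbb C^D$ and put $\mathcal N(\rho)=V(\operatorname{Tr}_2\rho)V^\dagger$. On the first $q+1$ bases, set $\tilde\psi_{ij}=\mathcal N(\psi_{ij})$, and let $\Sigma(\rho)$ be their contribution to (2). Send each remaining basis to a single state, choosing these $D-q$ states to sum to $I-VV^\dagger$. Then $\mathcal C(\rho)=\Sigma(\rho)-VV^\dagger$ on states. Applying $\mathcal N$ to the unperturbed form of (2) gives

$$\mathcal N(\rho)=\Sigma(\rho)+\frac{D-q}{q}VV^\dagger-qVV^\dagger=\mathcal C(\rho).$$

This attack is valid, has capacity $m/2$, and has exactly $\sqrt D+1$ intact bases. So part (c) is sharp, and part (b) is sharp up to its vanishing term.

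## 7 Conclusions

Whether valid attacks reduce to adversarial gates depends on the cut. The Pauli cut admits every channel near the identity. The optimal parallel cut admits only gates and channels that lose about half of the capacity or more, and its rigidity survives small negative probabilities.

These results concern one fixed unitary per prepared state. An adversary who randomizes between runs can at least mix gates, and we do not classify that larger model. We also leave open the exact strength threshold and an explicit value of $C$, whose existence we prove with a compactness step.

## Appendix A: Proof of Theorem 5.1

We need three lemmas. The first combines two known facts.

**Lemma A.1.** *Suppose a positive, unital, trace-preserving map $\mathcal C$ preserves the Hilbert–Schmidt norm of each member of a spanning set of Hermitian matrices. Then it is a unitary or antiunitary conjugation.*

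*Proof.* Kadison's inequality (1952) gives $\mathcal C(A)^2\le\mathcal C(A^2)$ for Hermitian $A$. So the quadratic form $\|A\|_2^2-\|\mathcal C(A)\|_2^2$ is positive semidefinite. It vanishes on a spanning set, hence everywhere. A positive map that is orthogonal on the Hermitian matrices is a unitary or antiunitary conjugation (Grabowski et al., 2009, Theorem 4). ∎

**Lemma A.2.** *Let $\mathcal C$ be positive and let basis $i$ be collapsed. Then $Z_i=z(\sigma-\tau)$, where $0<z\le1$, $\tau$ is a pure state, and $\sigma$ is a state orthogonal to $\tau$. Choose phases so that $|\tilde\psi_{ij}\rangle=\sqrt{a_j}|\tau\rangle+|v_j\rangle$ with $v_j\perp\tau$. Then*

$$|v_j\rangle\langle v_j|\le(a_j-z)\sigma,\qquad a_j\ge\frac{1+z}2.\tag{5}$$

*Proof.* By (3), $Z_i$ is nonnegative on the hyperplane orthogonal to $\tilde\psi_{i1}$. Being traceless and nonzero, it has exactly one negative eigenvalue. This gives its form. For $v\perp\tau$, positivity of $\tilde\psi_{ij}+Z_i$ on the span of $\tau$ and $v$ gives

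$$(a_j-z)\left(|\langle v|v_j\rangle|^2+z\langle v|\sigma|v\rangle\right)\ge a_j|\langle v|v_j\rangle|^2.$$

This rearranges to the first inequality in (5). Taking traces gives the second, which also shows $z\le1$. ∎

Put $w=\operatorname{Tr}\omega^2$, $x_i=1-\operatorname{Tr}S_i^2$ and $y_i=\operatorname{Tr}(\omega S_i)$. For a collapsed basis, let $a=\langle\tau|S_i|\tau\rangle$ be the mean of the $a_j$. Then $\operatorname{Tr}S_i^2\ge a^2$ and $y_i=\operatorname{Tr}S_i^2+\operatorname{Tr}(Z_iS_i)\ge a(a-z)$. By (5), $a>1/2$, and $a-z$ is at least both $(1-z)/2$ and $1-a$. Hence

$$1-z\le4y_i,\qquad x_i\le1-a^2\le\frac{1+a}{a}\,y_i,\qquad\frac{1+a}a<3.\tag{6}$$

Let $u$ bases be intact and $c=D+1-u$ be collapsed. Let $x$ and $y$ be the sums of $x_i$ and $y_i$ over the collapsed bases. Intact bases have $S_i=\omega$, so (3) and $1/D\le w\le1$ give

$$y=1-(u-1)w,\qquad y\le c/D\ \text{ if }u\ge1,\qquad y\le2\ \text{ if }u=0.\tag{7}$$

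**Lemma A.3.** *If $\mathcal C$ is positive and some basis is collapsed, there are an index $i$ and a matrix $G$ with $\operatorname{Tr}G\le\gamma$ and $\tilde\psi_{ij}\le G$ for all $j$.*

*Proof.* By (7), some collapsed basis has $y_i\le2/D$. By (6), it has $g:=\sqrt{1-z}\le\sqrt{8/D}$. For any vector $v$, (5) and Cauchy–Schwarz give

$$|\langle v|\tilde\psi_{ij}\rangle|^2\le\left(\sqrt{\langle v|\tau|v\rangle}+g\sqrt{\langle v|\sigma|v\rangle}\right)^2\le(1+g)\langle v|(\tau+g\sigma)|v\rangle.$$

Take $G=(1+g)(\tau+g\sigma)$. ∎

*Proof of Theorem 5.1.* If all bases are intact, (3) shows that $\mathcal C$ is unital and that $\mathcal C(\psi_{ij})=\tilde\psi_{ij}$. By Lemma A.1, the attack is a symmetry. Otherwise, Lemma A.3 gives $p\le\operatorname{Tr}G/D\le\gamma/D$.

For the bound on the strength, first suppose that basis $i$ is collapsed. With $t_j=|\langle\psi_{ij}|\tau\rangle|^2$, (5) gives

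$$|\langle\psi_{ij}|\tilde\psi_{ij}\rangle|\le\sqrt{a_jt_j}+\min\left\{\sqrt{a_j\langle\psi_{ij}|\sigma|\psi_{ij}\rangle},\ \sqrt{(1-a_j)(1-t_j)}\right\}.$$

Average over $j$ and apply Cauchy–Schwarz:

$$\sqrt{1-\epsilon^2}\le\min\left\{2\sqrt{a/D},\ \sqrt{a/D}+\sqrt{(1-a)(1-1/D)}\right\}.$$

The first expression increases with $a$, and the second decreases for $a\ge1/D$. At $a=1-1/D$, both equal $2\sqrt{D-1}/D$. Therefore $\epsilon\ge1-2/D$.

Next suppose that the attack is an antiunitary symmetry, $\tilde\psi_{ij}=U\psi_{ij}^TU^\dagger$. By the 2-design property, its mean fidelity is

$$\frac{D+\operatorname{Tr}(U\bar U)}{D(D+1)}\le\frac2{D+1}\le\frac{4(D-1)}{D^2}.$$

Again $\epsilon\ge1-2/D$. Only gates remain below this strength. ∎

## Appendix B: Proof of Theorem 5.2

A valid attack that is not a gate has a collapsed basis. Take $i$ and $G$ from Lemma A.3. A positive semidefinite matrix is at most $D$ times its pinching into $D$ diagonal blocks. Pinching the first factor of $J$ in the basis $\{\psi_{ij}^T\}_j$ gives

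$$J\le\sum_j\psi_{ij}^T\otimes\mathcal C(\psi_{ij})\le I\otimes(G+Z_i)\le\gamma\,I\otimes\xi,$$

where $\xi$ is the state proportional to $G+Z_i\ge0$. Thus $D\gamma\,\mathcal T-\mathcal C$ is completely positive, where $\mathcal T(\rho)=\operatorname{Tr}(\rho)\xi$.

**(a)** The channel $\mathcal R\circ\mathcal T$ is constant, so its entanglement fidelity is $D^{-2}$. Hence $F_e(\mathcal R\circ\mathcal C)\le\gamma/D$.

**(b)** Every output of $\mathcal C^{\otimes n}$ with reference system $R$ satisfies $\rho_{RB}\le(D\gamma)^n\rho_R\otimes\xi^{\otimes n}$. The mutual information $I(R:B)$ is at most the relative entropy with respect to $\rho_R\otimes\xi^{\otimes n}$, and so at most $n\log_2(D\gamma)$. The coherent information $I_c$ satisfies $I_c\le H(R)$ and $I(R:B)=H(R)+I_c$. Therefore $I_c\le\frac n2\log_2(D\gamma)$, which proves (b).

**(c)** By (3), the mean output purity on basis $i$ is $w+x_i$. Averaging over $i$ and comparing with the trace of (1) gives $D\operatorname{Tr}J^2=w+\sum_kx_k$.

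On pure inputs, a complementary channel $\mathcal C^c$ has the same output purity as $\mathcal C$. By convexity of purity, every basis therefore satisfies

$$w+x_i\ge\operatorname{Tr}\,\mathcal C^c(I/D)^2=\operatorname{Tr}J^2.$$

Suppose $q:=u-1>\sqrt D$, so that $c=D-q\ge1$. Average the last inequality over the collapsed bases. Using $x_k=1-w$ on intact bases and $qw=1-y$, we obtain

$$q-\frac Dq\le\frac qc\,x-\left(1+\frac Dq\right)y.$$

The left side is positive, so $x>0$, and then $x<3y$ by (6). With $y\le c/D$ from (7),

$$0<q-\frac Dq<y\left(\frac{3q}c-1-\frac Dq\right)\le\frac cD\left(\frac{3q}c-1-\frac Dq\right)=\frac{4q}D-\frac Dq.$$

This forces $D<4$, a contradiction. ∎

## Appendix C: Proof of Theorem 5.3

Let $\zeta=\max_i\frac12\|Z_i\|_1$, so that $\|Z_i\|_2\le\sqrt2\,\zeta$. We first bound $\zeta$, then find a nearby symmetry, and finally sharpen the distance to a linear bound.

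**Lemma C.1.** *If $p\ge5/D$, then $\zeta\le19\nu/p$. If $D\ge8$ and $\epsilon\le1/20$, then $\zeta\le5\nu$.*

*Proof.* Assume $\zeta>0$, and let $Z=Z_i$ attain it. Let $-z$ be the least eigenvalue of $Z$, with eigenvector $\tau$. Inside the negative eigenspace of $Z$, the vectors orthogonal to $\tilde\psi_{i1}$ have codimension at most one. Testing $\tilde\psi_{i1}+Z$ on their projector gives $\zeta-z\le\nu$.

Take an optimal readout basis $\{e_j\}$ for basis $i$, and put

$$|\chi_j\rangle=\langle\tilde\psi_{ij}|e_j\rangle|\tau\rangle-\langle\tilde\psi_{ij}|\tau\rangle|e_j\rangle.$$

This vector is orthogonal to $\tilde\psi_{ij}$. It is unchanged when $e_j$ is replaced by its component orthogonal to $\tau$, so its norm is at most one. Since $Z_+|\tau\rangle=0$,

$$-\nu\le\langle\chi_j|Z|\chi_j\rangle\le\langle e_j|Z_+|e_j\rangle-z|\langle\tau|\chi_j\rangle|^2.$$

By the triangle inequality, the root mean square of $|\langle\tau|\chi_j\rangle|$ is at least $b:=\sqrt p-D^{-1/2}$. Averaging over $j$ gives $(\zeta-\nu)b^2\le\nu+\zeta/D$, that is,

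$$(b^2-1/D)\,\zeta\le(1+b^2)\nu.$$

In the first case, use $b\le1$ and $b^2-1/D\ge(1-2/\sqrt5)p$. In the second, use $b^2\ge0.416$ and $D\ge8$. ∎

**Lemma C.2.** *There is an absolute $\delta_0>0$ such that $\nu,\zeta\le\delta_0$ implies $\Delta(W)\le1/20$ for some unitary or antiunitary $W$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\nu,\zeta\to0$. If some dimension recurs infinitely often, compactness gives a limiting attack with $\nu=\zeta=0$. It is a symmetry by Lemma A.1, a contradiction. Hence $D\to\infty$.

By (3), both $\omega$ and $\mathbb E\,\mathcal C(\phi)^2=\mathbb E(\tilde\psi_{ij}+Z_i)^2$ are within $o(1)$ of $I/D$ in trace norm. Then $\|\omega^2\|_1=o(1)$, and (1) yields

$$\|\operatorname{Tr}_1J^2-I/D\|_1=o(1).\tag{8}$$

In particular, $\operatorname{Tr}J^2=1+o(1)$ and $\mu:=\|\operatorname{Tr}_1J^2\|_{op}=o(1)$.

Each $\mathcal C(\phi)$ is within $2\nu$ of a state in trace norm, and its mean purity tends to one. States satisfy $(\operatorname{Tr}\rho^2)^2\le\operatorname{Tr}\rho^3\le1$, so the Haar average of $\operatorname{Tr}\mathcal C(\phi)^3$ also tends to one. Let $\Gamma$ denote transposition of the first factor, and put $H=J^\Gamma$. The third moment formula reads

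$$\mathbb E\operatorname{Tr}\mathcal C(\phi)^3=\frac{D^2\left[\operatorname{Tr}J^3+\operatorname{Tr}H^3+3\operatorname{Tr}(\omega\operatorname{Tr}_1J^2)+\operatorname{Tr}\omega^3\right]}{(D+1)(D+2)}.$$

The last two terms are $o(1)$, so $\operatorname{Tr}J^3+\operatorname{Tr}H^3=1+o(1)$.

Let $t=\mu^{1/3}$, and let $J_t,H_t$ be the spectral parts of $J,H$ with eigenvalues at least $t$. The maps $A\mapsto\operatorname{Tr}(A)I\pm A^T$ are completely positive, so $\pm J_t^\Gamma\le I\otimes\operatorname{Tr}_1J_t$. Since $J_t\le J^2/t$, we get $\|J_t^\Gamma\|_{op}\le\mu/t$. Also $\operatorname{Tr}H_t\le\operatorname{Tr}H^2/t=\operatorname{Tr}J^2/t$. Hence $\operatorname{Tr}(J_t^\Gamma H_t)=O(t)$. Expanding $\|J-J_t-H_t^\Gamma\|_2^2\ge0$ now gives

$$\operatorname{Tr}J_t^2+\operatorname{Tr}H_t^2\le1+o(1).$$

Let $\lambda$ be the largest eigenvalue occurring in $J$ or $H$. Then

$$\operatorname{Tr}J^3+\operatorname{Tr}H^3\le\lambda\left(\operatorname{Tr}J_t^2+\operatorname{Tr}H_t^2\right)+2t\operatorname{Tr}J^2.$$

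Together with $\lambda^2\le\operatorname{Tr}J^2$, this shows $\lambda\to1$. Transposing every $\tilde\psi_{ij}$ preserves $\nu$ and $\zeta$, exchanges unitary and antiunitary symmetries, and replaces $J$ by $H^T$. We may therefore assume that $\lambda$ belongs to $J$, with unit eigenvector $v$.

Now $\|J-|v\rangle\langle v|\|_2=o(1)$, and $J^2-\lambda^2|v\rangle\langle v|$ is positive with trace $o(1)$. By (8), the second marginal of $v$ is within $o(1)$ of $I/D$ in trace norm. Its Schmidt decomposition shows that $v$ is within $o(1)$ of $|\Omega_U\rangle=(I\otimes U)|\Omega\rangle$ for some unitary $U$. Finally, (3), $\operatorname{Tr}Z_i=0$ and the 2-design property give

$$1-\Delta(U)^2=\mathbb E\operatorname{Tr}\big(\mathcal C(\phi)U\phi U^\dagger\big)=\frac{D\langle\Omega_U|J|\Omega_U\rangle+1}{D+1}\to1.$$

This is a contradiction. ∎

**Lemma C.3.** *Let $D\ge8$, and let $s$ be the minimum of $\Delta(U)$ over unitaries. If $s\le1/20$, then $s\le17\zeta+14\nu$.*

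*Proof.* After conjugating all $\tilde\psi_{ij}$, we may assume that the minimizer is $I$. Write $\mathcal L=\mathcal C-\mathrm{id}$ and $L=\mathcal L(\phi)$. By (3) and the 2-design property,

$$\left|\big(\mathbb E\|L\|_2^2\big)^{1/2}-\sqrt2\,s\right|\le\sqrt2\,\zeta.\tag{9}$$

*Step 1: approximate positivity.* Put $f=-\langle\phi|L|\phi\rangle$, so $\mathbb Ef=s^2$. The block $L^\perp=(I-\phi)L(I-\phi)$ is a compression of $\mathcal C(\phi)$ with trace $f$. Hence $\|L^\perp\|_1\le f+2\nu$, and

$$\|L\|_2^2-2\|L|\phi\rangle\|^2=\|L^\perp\|_2^2-f^2\le4\nu f+4\nu^2.\tag{10}$$

*Step 2: a third moment.* Let $L_{ab}=\mathcal L(|a\rangle\langle b|)$, $M=\sum_{a,b}L_{ab}|b\rangle\langle a|$ and $N=\sum_{a,b}\|L_{ab}\|_2^2$. The second moment formula gives

$$R:=\mathbb E[L\phi]=\frac{M+\mathcal L(I)}{D(D+1)},\qquad N\le D(D+1)\,\mathbb E\|L\|_2^2.$$

The six permutations in the Haar average of $\operatorname{Tr}(\phi L^2)$ give

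$$D(D+1)(D+2)\,\mathbb E\|L|\phi\rangle\|^2=\|M+\mathcal L(I)\|_2^2+N+\sum_{a,b,c}\langle c|L_{ba}L_{cb}|a\rangle.$$

The first term collects the identity, the transpositions $(12)$ and $(13)$, and one 3-cycle. The last sum is at most $N$ by Cauchy–Schwarz. Therefore

$$\mathbb E\|L|\phi\rangle\|^2\le D\|R\|_2^2+\frac2{D+2}\,\mathbb E\|L\|_2^2.$$

With $\kappa=\sqrt{(D-2)/(D+2)}$, averaging (10) yields

$$\kappa^2\,\mathbb E\|L\|_2^2\le2D\|R\|_2^2+(2\nu+s^2)^2.\tag{11}$$

*Step 3: optimality of the gate.* Use the normalized norm $[A]=\|A\|_2/\sqrt D$. Put $T=D\,\mathbb E(\tilde\psi_{ij}\psi_{ij})$, $\bar Z=\mathbb EZ_i$ and $r=[I-T]$. We have $DR=T-I+\bar Z$ and $[\bar Z]\le\zeta/2$. Taking square roots in (11) and using (9) gives

$$\kappa s\le r+\tfrac32\zeta+\sqrt2\,\nu+s^2/\sqrt2.\tag{12}$$

The function $V\mapsto\mathbb E|\langle\tilde\psi_{ij}|V|\psi_{ij}\rangle|^2$ is convex, and $I$ maximizes it over unitaries. Comparison with its tangent plane at $I$ shows $\operatorname{Re}\operatorname{Tr}(VT^\dagger)\le\operatorname{Re}\operatorname{Tr}T$ for every unitary $V$. Hence $\|T\|_1=\operatorname{Re}\operatorname{Tr}T$, which means $T\ge0$.

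Let $h_{ij}=1-\operatorname{Tr}(\psi_{ij}\tilde\psi_{ij})$, and set

$$A=D\,\mathbb E(h_{ij}\psi_{ij}),\qquad B=D\,\mathbb E\big((I-\psi_{ij})\tilde\psi_{ij}(I-\psi_{ij})\big).$$

Both are positive with trace $Ds^2$. By (3), $D\,\mathbb E\tilde\psi_{ij}=I+\bar Z$, so expanding $B$ gives

$$2(I-T)=A+B-\bar Z.\tag{13}$$

If $D\le16$, then $[A],[B]\le\sqrt D\,s^2\le s/5$. So $r\le0.2s+\zeta/4$, while $\kappa\ge0.77$.

If $D\ge32$, then $[A]^2\le s^2/D+s^4\le(0.184s)^2$, because distinct states $\psi_{ij}$ have overlap at most $1/D$. Pairing (13) with $I-T$ and using $T\ge0$ gives $2r^2\le s^2+r([A]+[\bar Z])$. Thus

$$r\le\frac s{\sqrt2}+\frac{[A]+[\bar Z]}2\le0.8s+\zeta/4,$$

while $\kappa\ge0.939$.

In both cases, (12) and $s\le1/20$ give $0.103s\le1.75\zeta+\sqrt2\,\nu$. The lemma follows. ∎

*Proof of Theorem 5.3.* Let $p\ge5/D$, which forces $D\ge8$. By Lemma C.1, both $\nu$ and $\zeta$ are at most $19\nu/p$. If this is at most $\delta_0$, apply Lemma C.2, transpose the perturbed states if necessary, and apply Lemma C.3. This gives $\Delta(W)\le337\nu/p$. Otherwise, $\Delta(I)\le1\le19\nu/(p\delta_0)$. So we may take $C=\max\{337,19/\delta_0\}$.

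If $m\ge3$ and $\epsilon\le1/20$, then $\zeta\le5\nu$ and $\Delta(I)\le1/20$. Lemma C.3 gives $s\le99\nu$. In the notation of its proof, $L-L^\perp$ has rank at most two, so $\|L\|_1\le f+2\nu+\sqrt2\|L\|_2$. The quantities $f$ and $\|L\|_2^2$ are quadratic in $\phi$. Over any 2-design, (9) therefore gives

$$\mathbb E\|L\|_1\le s^2+2\nu+2(s+\zeta)\le220\nu.$$

Since $L$ is traceless, the maximum in (4) equals $\frac12\|L\|_1$. ∎

## Appendix D: Proof of Proposition 4.1

**(a)** The attacked map sends each $P$ to $\tilde U_PP\tilde U_P^\dagger$. It is unital and trace-preserving, and it preserves the norm of every Pauli string. Lemma A.1 applies.

**(b)** An attack sends $I$ to an arbitrary sum of $D$ pure states. It sends each $P\ne I$ to an arbitrary difference of two sums of $D/2$ pure states. The eigenvalue condition is therefore necessary.

For sufficiency, we use the fact that a positive semidefinite matrix whose trace $n$ is an integer at least its rank is a sum of $n$ pure states (Fillmore, 1969). This handles $\mathcal N(I)$.

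For $P\ne I$, the matrix $\mathcal N(P)$ is traceless with trace norm at most $D$. If it is zero, choose all the states equal. Otherwise, its spectral decomposition has the form

$$\mathcal N(P)=\sum_{k=1}^{D/2}|u_k\rangle\langle u_k|-\sum_{k=1}^{D/2}|v_k\rangle\langle v_k|,$$

where $u_1$ and $v_1$ are nonzero and orthogonal, and the two sums have the same trace, at most $D/2$. Replace $(u_1,v_1)$ by

$$(u_1\cosh t+v_1\sinh t,\ u_1\sinh t+v_1\cosh t).$$

The difference is unchanged, and the common trace increases continuously without bound. Stop when it reaches $D/2$, and apply Fillmore's theorem to each sum. ∎
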